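# The cost of separating operational planning from allocation in bandit processes with diagnostic tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-step scheme of Sieb (2012), each partially observable project first receives a plan that says when to test and when to intervene. An index rule then allocates the resources. We ask how much is lost because a plan is made without knowledge of the competing projects. We consider projects with $N$ hidden stages that do not change over time. Tests have a monotone likelihood ratio and carry no fee, every active action uses one resource unit, and there are no waiting costs. With $m$ projects per resource unit, the plan that is optimal for a project in isolation loses a factor of order $m$ in the worst case. We prove that the best randomized way of planning in isolation loses a factor of exact order

$$\sqrt{\ln m}+\min\{N,\ \ln m/\ln\ln m\}.$$

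The upper bound is attained by the index rule, for any capacity and with projects that expire at different rates. The lower bound holds for every allocation rule and needs only binary tests.

**Keywords:** Partially observable Markov decision processes; Multi-armed bandit processes; Likelihood ratio order; Sequential testing

## 1 Introduction

A clinical guideline says how long a patient should be tested before an operation. It refers to that patient alone, whereas the hospital decides who is served next. Sieb (2012) formalizes this division of labour. An operational plan is computed for each project separately, and an index rule decides which plans are advanced. He studies the monotonicity of both steps.

The separation has a cost. A long series of tests is right when resources are idle and wrong when many valuable projects are waiting. In this paper we ask how well *any* guideline can perform if it sees only its own project and the size of the system.

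We answer this question for diagnostic tests, which inform about the stage but do not change it. The assumptions are (A1)–(A3) in section 3. Let $m$ be the number of projects per resource unit. Sieb's choice of plan loses a factor of order $m$, already with two stages. For the best randomized guideline, the worst-case ratio between the optimal and the achieved reward is, up to absolute constants,

$$\sqrt{\ln m}+\min\{N,\ \ln m/\ln\ln m\}.$$

Thus no guideline has a bounded loss, even for a symmetric binary test between two stages. For every fixed $N$, however, the loss is only of order $\sqrt{\ln m}$.

Guessing the value of a resource unit on a geometric scale is a standard device, and here it gives the bound $\ln m/\ln\ln m$. Our main contribution is to go below this bound. The value of $n$ tests grows at least like $\sqrt n$, except when a group of stages becomes distinguishable from the others. Under the likelihood ratio order, these exceptions occur at only $N-1$ levels of reward. A guideline can reserve one plan for each level, and the square-root growth compensates for a wrong guess everywhere else.

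**Outline.** Section 2 reviews earlier work and section 3 states the model. Section 4 reduces the allocation problem to an inequality for a single project. Section 5 proves this inequality and the matching lower bounds.

**Notation.** We write $a^+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$, and $P\varphi$ for the expectation of $\varphi$ under $P$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Vectors of signals are ordered coordinatewise.

## 2 Related Literature

### Multi-armed bandit processes

Projects with several active actions are known as superprocesses. Whittle (1980) and Glazebrook (1982) treat the case in which one plan is optimal at every resource price, so that planning in isolation costs nothing. Without this condition, constant-factor guarantees are known in related models when the plans are coordinated through a relaxation of the whole instance (Guha and Munagala, 2013; Chawla, Christou and Dang, 2025).

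The closest work is that of Scully and Doval (2024) and Chawla et al. (2024). For selection problems with inspection costs, they introduce *local approximations*, which are guarantees for single alternatives that combine into a global one. They obtain constant factors for several variants of Pandora's box, and Chawla et al. ask when plans can be chosen from local data alone. Our Theorem 4.1 is a composition theorem of this kind for discounted, expiring projects. We are not aware of an earlier bound on the best local choice for sequential diagnostic tests.

Section 4 uses the prevailing charges of Weber (1992) and a form of the bound of Whittle (1980) and Brown and Smith (2013). It also uses the usual factor-two argument for greedy scheduling with deadlines (cf. Cygan et al., 2013). Random prices on a geometric scale appear, for example, in Balcan et al. (2008).

### Sequential testing

For a known sampling cost, the two-stage problem is classical (Wald and Wolfowitz, 1948). Ulu and Smith (2009) prove likelihood ratio monotonicity for a single project with many stages. We use the monotone tests of Karlin and Rubin (1956), a stopped Hellinger argument in the style of Jacod and Shiryaev (2003), and an inequality of Kontorovich (2024).

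## 3 The model

There are $C\ge1$ resource units and $M=mC$ independent projects, where $m\ge16$ is an integer. Rewards are discounted by $\beta\in(0,1)$. The data may differ between projects, and we omit the project label $b$ when possible.

### Projects

A project has a hidden stage $i\in\{1,\dots,N\}$, $N\ge2$, with prior distribution $x$. In each period it waits, is tested, or receives an intervention.

**(A1)** The stage never changes. Waiting yields no information, reward or cost. At the end of each period the project expires with probability $\varpi\in[0,1)$, independently of everything else. Expiry is observed and ends the project.

**(A2)** A test has reward zero. It produces a signal from a finite ordered set, independently given the stage, with distribution $P_i$. For $j>i$ and $y'>y$ we have $P_j(y')P_i(y)\ge P_j(y)P_i(y')$.

**(A3)** An intervention ends the project and has reward $r(i)$, where $r(1)\le\dots\le r(N)$ may have either sign. A test or an intervention occupies one resource unit for one period.

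These are stable projects in the sense of Sieb (2012), restricted to free diagnostic tests, unit consumption and zero waiting costs. Our $N$ does not count his terminal stage, and we allow any finite signal set. Put

$$\gamma=\beta(1-\varpi),\qquad h=1/(1-\gamma),\qquad R(x)=\textstyle\sum_i x_ir(i),$$

and let $x_n$ be the belief after $n$ tests.

### Plans and guidelines

A *plan* is a stopping time $\tau\in\mathbb N_0\cup\{\infty\}$ of the project's own signals, namely the number of tests before the intervention. Under $\tau$, activation $n=0,1,\dots$ has expected reward $r_n=R(x_n)\mathbf 1\{n=\tau\}$. The allocation level may delay or abandon a plan but may not change it.

A *guideline* maps the data of one project, together with $\beta$, $M$ and $C$, to a probability distribution on plans. The plans are drawn independently at time zero and are known to the allocation level.

### Index rule and loss factor

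After $n$ activations, a project has the Gittins index

$$J_n=\sup_{\sigma>n}\ \frac{\mathbb E_n\sum_{k=n}^{\sigma-1}\gamma^kr_k}{\mathbb E_n\sum_{k=n}^{\sigma-1}\gamma^k},$$

where $\sigma$ is a stopping time and $\mathbb E_n$ conditions on the first $n$ signals. This is Sieb's break-even price. The *index rule* activates up to $C$ living projects with the largest positive indices, breaking ties arbitrarily.

Let ALG be its expected total reward. Let OPT be the maximal expected total reward over all policies, with no plans imposed. The *loss factor* of a guideline is the supremum of OPT/ALG over all $\beta$ and all projects with at most $N$ stages. We write $\rho(m,N,C)$ for its infimum over all guidelines.

## 4 Optimization

### 4.1 Operational planning

Suppose that each activation costs $q\ge0$ and that the project may be abandoned at any stopping time $\sigma$. Define

$$s_\tau(x,q)=\sup_\sigma\mathbb E\sum_{n<\sigma}\gamma^n(r_n-q),\qquad s(x,q)=\max_\tau s_\tau(x,q),\qquad V(x)=s(x,0).$$

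A maximizing plan is called *optimal at price $q$*. Sieb's guideline selects a plan that is optimal at price zero.

Both $s_\tau$ and $s$ are nonincreasing in $q$ with Lipschitz constant $h$, and $s(x,q)\le(V(x)-q)^+$. We omit $x$ when it is the prior. For a random plan we write $\bar s(q)=\mathbb E\,s_\tau(q)$.

**Lemma 4.1.** *Let $\Lambda\ge2$, and let $\tau_j$ be optimal at price $\Lambda^jV/h$ for $j=-1,0,1,\dots$*

*i) If $q\le\Lambda^{k}V/h$, then $s_{\tau_j}(q)\ge s(\Lambda q)/2$ for some $j\le k$.*

*ii) Let $L=\lceil\log_\Lambda m\rceil+1$. If the plan is drawn uniformly from $\tau_{-1},\dots,\tau_{L-2}$, then $s(\Lambda q)\le 2L\bar s(q)+\Lambda hq/m$ for all $q\ge0$.*

*Proof.* Take the smallest grid price $\nu\ge q$. Its plan has surplus at least $s(\nu)$ at price $q$. Either $\nu\le\Lambda q$, or $\nu=V/(\Lambda h)$ and $s(\nu)\ge V/2$. This proves i). For ii), use i) if $q\le\Lambda^{L-2}V/h$. Otherwise $\Lambda hq/m\ge V$. □

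### 4.2 Capacity allocation

**Lemma 4.2.** *For any prices $\nu_0\ge\nu_1\ge\dots\ge0$,*

$$\mathrm{OPT}\le C\sum_t\beta^t\nu_t+\sum_b\sum_t(1-\gamma_b)\gamma_b^t\,s^b(\nu_t).$$

*With $\bar s^b$ in place of $s^b$, the right-hand side bounds the reward of every allocation rule that follows the guideline's plans.*

*Proof.* For one project put $F_t(x)=\sum_{u\ge t}(1-\gamma)\gamma^{u-t}s(x,\nu_u)$, with value zero after the project has ended. Consider an active action with expected reward $r$ and next state $x'$. For $u>t$,

$$r+\gamma\mathbb E s(x',\nu_u)\le s(x,\nu_u)+\nu_u\le\gamma s(x,\nu_u)+(1-\gamma)s(x,\nu_t)+\nu_t .$$

The first step is the optimality equation. The second holds because $\nu\mapsto(1-\gamma)s(x,\nu)+\nu$ is nondecreasing. Averaging over $u>t$ with weights $(1-\gamma)\gamma^{u-t-1}$ gives

$$r-\nu_t+\gamma\mathbb EF_{t+1}(x')\le F_t(x).$$

For waiting we have $\gamma F_{t+1}(x)\le F_t(x)$. Hence, under any policy, the project's expected discounted reward net of prices is at most $F_0(x)$. The prices paid total at most $C\sum_t\beta^t\nu_t$.

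For the last claim, condition on the plans and repeat the argument with $s_\tau$, taking the signal history as the state. □

The *prevailing charge* of a project is $g_n=\min_{k\le n}J_k$. The project is *in credit* if $J_n>g_n$. A *run* starts at an $n$ with $J_n=g_n$ and ends just before the next such $n$.

We use two standard facts (Weber, 1992; Gittins et al., 2011). Given the history at the start of a run, the $\gamma$-discounted sum of $r_k-g_k$ over the run has mean zero. Moreover,

$$s_\tau(q)=\mathbb E\sum_n\gamma^n(g_n-q)^+.\tag{1}$$

**Lemma 4.3.** *Under the index rule, every living project in credit is active. The charge of every active project is positive and at least that of every living passive project. ALG equals the expected discounted sum of the charges of the active projects.*

*Proof.* We prove the first two claims by induction on time. They hold at time zero. Let $\theta$ be the maximum of zero and the indices of the living passive projects at time $t$.

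At time $t+1$, only projects that were active at $t$ can have an index above $\theta$. There are at most $C$ of them, so all projects with an index above $\theta$ are activated.

A project in credit at $t+1$ was active at $t$, and its charge is unchanged and at least $\theta$. It is therefore activated, and its charge is at least the index of any passive project. For the other active projects, charge and index coincide. This completes the induction.

Consequently a run is interrupted only by expiry, which turns $\beta$-discounting into $\gamma$-discounting within the run. Summing the mean-zero identity over all runs proves the last claim. □

**Lemma 4.4.** *There is a bounded random sequence $Q_0\ge Q_1\ge\dots\ge0$ such that*

$$C\,\mathbb E\sum_t\beta^tQ_t\le2\,\mathrm{ALG},\qquad \sum_b\mathbb E\sum_t(1-\gamma_b)\gamma_b^t\,\bar s^b(Q_t)\le\mathrm{ALG}.$$

*Proof.* Draw all plans, signal sequences and lifetimes in advance. Fix $z>0$. Call the first $T_b(z)=\#\{n:g^b_n>z\}$ activations of project $b$ its *$z$-work*. Let $W(z)$ be the discounted amount of $z$-work done by the index rule. By Lemma 4.3, $\mathrm{ALG}=\int_0^\infty\mathbb EW(z)\,dz$.

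A *full schedule* of length $k$ assigns $C$ distinct living projects to each of the periods $0,\dots,k-1$, and uses each project $b$ at most $T_b(z)$ times. Let $S(z)$ be the supremum of the possible lengths. It is nonincreasing in $z$. Put $Q_t=\int_0^\infty\mathbf 1\{S(z)>t\}\,dz$.

*First inequality.* Suppose that a full schedule uses $b$ for the $j$-th time in period $t$. By Lemma 4.3, the index rule does one of three things:

- it does $C$ units of $z$-work in period $t$;
- it does $z$-work on $b$ in period $t$;
- it has already finished the $z$-work of $b$.

Assignments of the first two kinds have total discounted weight at most $W(z)$. So do those of the third kind, since each can be matched with the earlier $j$-th activation of $b$. Thus $C\sum_{t<S(z)}\beta^t\le2W(z)$. Integrating over $z$ proves the first inequality.

*Second inequality.* Define $S^{-b}(z)\le S(z)$ in the same way without project $b$. Whenever $b$ is alive, has $z$-work left and is passive, $C$ other projects do $z$-work. Moving these periods to the front gives a full schedule, so there are at most $S^{-b}(z)$ of them.

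Hence activation $n<T_b(z)$ takes place by time $n+S^{-b}(z)$ if $b$ is then alive. The lifetime of $b$, $T_b(z)$ and $S^{-b}(z)$ are independent. Therefore

$$\mathbb EW(z)\ge\sum_b\mathbb E\big[\gamma_b^{S(z)}\big]\,w_b(z),\qquad w_b(z)=\mathbb E\sum_{n<T_b(z)}\gamma_b^n .$$

Now write $\gamma^{S}=\sum_{t\ge S}(1-\gamma)\gamma^t$ and integrate over $z$. By (1), $\int_q^\infty w_b(z)\,dz=\bar s^b(q)$, which gives the claim. □

**Theorem 4.1.** *Suppose that, for constants $\alpha,\Lambda,\kappa\ge0$, the random plan of each project satisfies*

$$s(\Lambda q)\le\alpha\,\bar s(q)+\kappa hq/m\qquad\text{for all }q\ge0.$$

*Then $\mathrm{OPT}\le(\alpha+2\Lambda+2\kappa)\,\mathrm{ALG}$.*

*Proof.* Apply Lemma 4.2 to each realization of $\nu_t=\Lambda Q_t$, insert the hypothesis and take expectations. The terms containing $\kappa$ total

$$\frac\kappa m\sum_b\mathbb E\sum_t\gamma_b^tQ_t\le\kappa C\,\mathbb E\sum_t\beta^tQ_t.$$

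Lemma 4.4 now gives the result. □

## 5 Structural results

### 5.1 Growth of the value of information

In this subsection we fix a belief $x$ and put $\mu_i=x_ir(i)$. Let $\mu^+$ and $\mu^-$ be the total positive and negative mass of $\mu$, and assume

$$\mu^-\le\mu^+<2\mu^-.\tag{2}$$

In particular $R(x)\ge0$. Let $*$ be the largest stage with negative reward. For $i\neq*$ define the *tail weight*

$$B_i=\sum_{j\le i}|\mu_j|\quad(i<*),\qquad B_i=\sum_{j\ge i}|\mu_j|\quad(i>*).$$

Let $P_i^n$ be the law of $n$ signals in stage $i$. A *decision* is a function $\varphi$ of the signals with values in $[0,1]$.

**Lemma 5.1.** *If $\varphi$ is increasing, then $P_i^n\varphi$ is nondecreasing in $i$. If $c_i\le0\le c_j$ for all $i<*<j$, then $\sum_ic_iP_i^n\varphi$ is maximized by an increasing indicator function.*

*Proof.* The likelihood ratio order implies the stochastic order, and the latter is preserved under products. This gives the first claim.

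For the second, let $G^+$ and $G^-$ be the sums of $|c_i|P_i^n$ over the positive and the negative coefficients. By (A2), $G^+(y')G^-(y)\ge G^+(y)G^-(y')$ whenever $y\le y'$. Hence $G^+\ge G^-$ on the upward closure of $\{G^+>G^-\}$, and the indicator of this closure is a maximizer. □

Let $a_j=\sum_y\sqrt{P_j(y)P_*(y)}$. Let $\eta_i(n)$ be the maximum of $1-a_j^n$ over the stages $j$ between $*$ and $i$, inclusive. Define

$$v(n)=\max_\varphi\sum_i\mu_i(P_i^n-P_*^n)\varphi,\qquad u(n)=\sum_i|\mu_i|\eta_i(n),\qquad f(n)=\max\{v(n),u(n)\}.$$

All three are nondecreasing in $n$. For increasing $\varphi$, every term in the sum defining $v(n)$ is nonnegative. We record two consequences.

First, we may test $n$ times and then use the best decision. Since $R(x)\ge0$, this earns at least $\gamma^nv(n)$. Thus

$$s(x,q)\ge v(n)/2-2qn\qquad(1\le n\le h/2).\tag{3}$$

Second, the best increasing decision between $P_j^{kn}$ and $P_*^{kn}$ separates them by their total variation distance, which is at least $1-a_j^{kn}$. It separates every stage beyond $j$ from $*$ by at least as much. Hence

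$$v(kn)\ge B_i\big(1-(1-\eta_i(n))^k\big),\qquad\text{and in particular}\quad f(n)\le Nv(n).\tag{4}$$

The next lemma compares sequential testing with a fixed sample. Its constant does not depend on $N$.

**Lemma 5.2.** *Let $K_0=1724$. Suppose that a plan, with any abandonment time, makes an expected $\gamma$-discounted number $w$ of tests. Then for every $n\ge1$ its expected $\gamma$-discounted reward is at most*

$$R(x)+K_0f(n)\,\frac{n-1+w}{n}.$$

*Proof.* Replace discounting by an independent geometric deadline and condition on it. Group the signals into blocks of $n$. The number $T$ of blocks begun is then a bounded stopping time. Let $d_i$ be the probability of an intervention in stage $i$.

The reward is $R(x)d_*+\sum_i\mu_i(d_i-d_*)$. Averaged over the deadline, $\mathbb E_xT\le(n-1+w)/n$. It therefore suffices to prove

$$\sum_i\mu_i(d_i-d_*)\le K_0f(n)\,\mathbb E_xT.\tag{5}$$

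*Step 1: stopping when likelihood ratios move.* Write $p_i(y)$ for the probability of a sequence $y$ of blocks in stage $i$, and $\eta_i=\eta_i(n)$. Let $\sigma_i$ be the first time at which $p_i\notin[p_*/2,\,2p_*]$. Let $\sigma_0$ be the first time $t$ with $\sum_{i:\sigma_i\le t}x_i\ge1/2$. Put

$$T'=T\wedge\sigma_0,\qquad T_i=T'\wedge\sigma_i,\qquad \bar T=\mathbb E_*T'.$$

Before $\sigma_0$ we have $\sum_ix_ip_i\ge p_*/4$. Hence $\bar T\le4\,\mathbb E_xT$.

*Step 2: the probability of stopping early.* Each block multiplies the Hellinger affinity by $a_i^n$. Summing over the sequences stopped at $T_i$ therefore gives

$$\tfrac12\sum\big(\sqrt{p_i}-\sqrt{p_*}\big)^2=(1-a_i^n)\sum_t\ \sum_{|y|=t,\ T_i>t}\sqrt{p_i(y)p_*(y)}\le\sqrt2\,\eta_i\bar T.$$

On the event $E_i=\{\sigma_i\le T'\}$, each summand on the left is at least $(1-2^{-1/2})^2\max\{p_i,p_*\}$. So $E_i$ has probability at most $33\eta_i\bar T$, both in stage $i$ and in stage $*$. By Markov's inequality, $E_0=\{\sigma_0\le T\}$ has probability at most $66\bar T\sum_ix_i\eta_i$ in stage $*$.

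On each of the sets $\{i\le*\}$ and $\{i>*\}$, both $|r(i)|$ and $\eta_i$ increase away from $*$. Chebyshev's sum inequality on each set, together with (2), gives

$$u(n)\ge\mu^-\sum_ix_i\eta_i\ge\tfrac13(\mu^++\mu^-)\sum_ix_i\eta_i.$$

Let $\tilde d_i$ be the probability of an intervention when the blocks follow stage $i$ until $T_i$ and stage $*$ afterwards. On $E_0\setminus E_i$ we have $p_i\le2p_*$ at time $T'$. Hence

$$|d_i-\tilde d_i|\le\mathbb P_i(T_i<T)\le\mathbb P_i(E_i)+2\,\mathbb P_*(E_0).$$

Combining these bounds yields $\sum_i|\mu_i||d_i-\tilde d_i|\le429\,u(n)\bar T$.

*Step 3: the main term.* Let $\varphi_y(y')$ be the probability of an intervention after the blocks $y$ and one more block $y'$, when all later blocks follow stage $*$. This function does not depend on $i$. Telescoping gives

$$\sum_i\mu_i(\tilde d_i-d_*)=\sum_t\ \sum_{|y|=t,\ T'>t}p_*(y)\sum_ic_i(y)\,\mu_i(P_i^n-P_*^n)\varphi_y,$$

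where $c_i(y)=\mathbf 1\{\sigma_i>t\}\,p_i(y)/p_*(y)\in[0,2]$ and sequences with $p_*(y)=0$ are omitted.

By Lemma 5.1, the inner sum is maximized by an increasing decision. For such a decision all its terms are nonnegative, so it is at most $2v(n)$. The whole expression is thus at most $2v(n)\bar T$. Since $4(2+429)=K_0$, this proves (5). □

Kontorovich (2024, Theorem 1) shows that two product measures with marginal total variation distances $\delta_1,\dots,\delta_k$ are at distance at least $0.1798\min\{1,\|\delta\|_2\}$. Consider $k$ independent signs with mean $\alpha\ge0$. The majority vote, with ties broken by a fair coin, is the best test between the means $\alpha$ and $-\alpha$. It is therefore positive with probability at least

$$\tfrac12+c\min\{1,\sqrt k\,\alpha\},\qquad c=\tfrac1{12}.\tag{6}$$

We can now show that the value of information either grows like a square root or reaches one of the $N-1$ tail weights.

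**Lemma 5.3.** *Let $1/\varepsilon\ge N$ be an integer and $f=f(n)>0$. At least one of the following holds:*

*i) $v(n/\varepsilon^2)\ge cf/(2\varepsilon)$;*

*ii) there are $i\ne*$ and an integer $1\le k\le\varepsilon^{-2}$ with $v(kn)\ge cB_i$ and $B_i\ge f(1+\varepsilon k)/16$.*

*Proof.* Suppose first that $f=v(n)$. Let $\varphi$ be an increasing maximizer and put $\alpha_i=|(P_i^n-P_*^n)\varphi|$. Then $f=\sum_i|\mu_i|\alpha_i$, and $\alpha_i$ increases away from $*$.

Turn each of $k$ blocks $y$ into a random sign with conditional mean $\varphi(y)-P_*^n\varphi$, and take the majority. In stage $*$ the vote is fair. By (6),

$$v(kn)\ge c\sum_i|\mu_i|\min\{1,\sqrt k\,\alpha_i\}.\tag{7}$$

Put $\Psi(\lambda)=\sum_{i:\alpha_i\ge\lambda}|\mu_i|$, so that $f=\int_0^1\Psi$. If $\int_0^\varepsilon\Psi\ge f/2$, then (7) with $k=\varepsilon^{-2}$ gives i).

Otherwise, since $\int_\varepsilon^1(1+\varepsilon/\lambda^2)\,d\lambda\le2$, some $\lambda\in[\varepsilon,1]$ satisfies $\Psi(\lambda)\ge f(1+\varepsilon/\lambda^2)/4$. The set $\{i:\alpha_i\ge\lambda\}$ consists of at most two tails, and the heavier one has weight $B_i\ge\Psi(\lambda)/2$. Then (7) with $k=\lceil\lambda^{-2}\rceil$ gives ii).

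Now suppose that $f=u(n)$, and define $\Psi$ with $\eta_i(n)$ in place of $\alpha_i$. By (4), $v(kn)\ge cB_i\min\{1,k\eta_i(n)\}$.

If $\int_0^{\varepsilon^2}\Psi\ge f/2$, then some $i$ satisfies

$$|\mu_i|\min\{1,\eta_i(n)/\varepsilon^2\}\ge\frac f{2N\varepsilon^2}\ge\frac f{2\varepsilon},$$

which gives i). Otherwise, since $\int_{\varepsilon^2}^1(1+\varepsilon/\lambda)\,d\lambda\le2$, some $\lambda\in[\varepsilon^2,1]$ satisfies $\Psi(\lambda)\ge f(1+\varepsilon/\lambda)/4$. The heavier tail and $k=\lceil1/\lambda\rceil$ give ii). □

### 5.2 A guideline with loss of order $N+\sqrt{\ln m}$

Let $1/\varepsilon\ge N$ be an integer, and let $K_1$ be a sufficiently large absolute constant. Put

$$\Lambda=K_1/\varepsilon,\qquad K_2=64K_0/c,\qquad L_1=N+\lceil3\log_2\Lambda\rceil+2 .$$

**Lemma 5.4.** *For every belief $x$ there are plans $\tau_1,\dots,\tau_{L_1}$, not depending on $q$, such that for all $q\ge0$*

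$$s(x,\Lambda q)\le K_2\sum_{l}s_{\tau_l}(x,q)+K_2\,\varepsilon\,s(x,2q).\tag{8}$$

*Proof.* Put $\nu=\Lambda q$ and $V=V(x)$.

*Case 1: $\mu^+\ge2\mu^-$.* Here $V\le\mu^+\le2R(x)$, so $s(x,\nu)\le2(R(x)-q)^+$. Let all plans intervene at once.

*Case 2: (2) holds.* We take the following plans:

a) the plan that intervenes at once;

b) plans optimal at the prices $2^jV/h$, for $-1\le j\le\lceil3\log_2\Lambda\rceil$;

c) for each $i\ne*$, a plan optimal at the largest price $\nu_i$ with $s(x,\nu_i)\ge cB_i/4$, or plan a) if there is no largest such price.

If $q\le\Lambda^3V/h$, then Lemma 4.1 i) with ratio 2, applied to the plans b), gives (8). If $\nu\ge V$, the left side of (8) vanishes. So assume $\Lambda^4V/h<\nu<V$, which implies $h>\Lambda^4$.

Let $n$ be the smallest positive integer with $K_0f(n)\le n\nu/2$. We check that $n\le n_0:=\lfloor\varepsilon^2h/2\rfloor$. By (3) and (4), $f(n_0)\le2V/\varepsilon$. On the other hand, $n_0\nu/2\ge\varepsilon^2\Lambda^4V/8$, which exceeds $2K_0V/\varepsilon$ for large $K_1$.

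Write $f=f(n)$. A policy that begins with a test has $w\ge1$, so Lemma 5.2 gives

$$s(x,\nu)\le(R(x)-\nu/2)^++K_0f\,(n-1)/n.\tag{9}$$

The first term is at most the surplus of plan a) at price $q$. If $n=1$ we are done.

If $n\ge2$, minimality gives $K_0f\ge K_0f(n-1)>n\nu/4$. For $k\le\varepsilon^{-2}$ we have $kn\le h/2$. By (3), for $K_1\ge1024K_0/c$,

$$s(x,2q)\ge\tfrac12v(kn)-4qkn\ge\tfrac12v(kn)-\tfrac c{64}\,\varepsilon kf .$$

Now apply Lemma 5.3.

- In case i), we get $s(x,2q)\ge cf/(8\varepsilon)$.
- In case ii), we get $s(x,2q)\ge cB_i/4$, so $q\le\nu_i$. The corresponding plan c) then has surplus at least $cB_i/4\ge cf/64$ at price $q$.

In either case (9) implies (8).

*Case 3: $R(x)<0$.* Let $\zeta$ be the first $n$ with $R(x_n)\ge0$. Plan $\tau_l$ tests until $\zeta$ and then follows the $l$-th plan constructed above for the belief $x_\zeta$.

An optimal policy at price $\nu$ does not intervene before $\zeta$. Let $E$ be the event that it reaches $\zeta$, and let $w$ be its expected discounted number of tests before $\zeta$. Then

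$$s(x,\nu)=\mathbb E\big[\gamma^\zeta s(x_\zeta,\nu)\mathbf 1_E\big]-\nu w.$$

For large $K_1$ we have $\Lambda\ge K_2(L_1+2\varepsilon)$. Applying (8) at $x_\zeta$ and splitting the cost $\nu w$ gives

$$s(x,\nu)\le K_2\sum_l\Big\{\mathbb E\big[\gamma^\zeta s_{\tau_l}(x_\zeta,q)\mathbf 1_E\big]-qw\Big\}+K_2\varepsilon\Big\{\mathbb E\big[\gamma^\zeta s(x_\zeta,2q)\mathbf 1_E\big]-2qw\Big\},$$

where $s_{\tau_l}(x_\zeta,q)$ refers to the continuation of $\tau_l$. The braces are at most $s_{\tau_l}(x,q)$ and $s(x,2q)$, respectively. □

**Proposition 5.1.** *Assume (A1)–(A3). There is a guideline with loss factor $O(N+\sqrt{\ln m})$, and there is one with loss factor $O(\ln m/\ln\ln m)$. The implied constants are absolute.*

*Proof.* Let $L=\lceil\log_2m\rceil+1$ and $1/\varepsilon=N+\lceil\sqrt L\,\rceil$. With probability $1/2$, draw one of the $L_1$ plans of Lemma 5.4 uniformly. Otherwise draw one of the $L$ plans of Lemma 4.1 ii), with ratio 2. The two lemmas give

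$$s(\Lambda q)\le(2K_2L_1+4K_2\varepsilon L)\,\bar s(q)+2K_2\varepsilon\,hq/m .$$

Each of $L_1$, $\varepsilon L$ and $\Lambda$ is $O(N+\sqrt{\ln m})$, so Theorem 4.1 proves the first claim.

For the second, use Lemma 4.1 ii) alone with ratio $\max\{2,\sqrt{\ln m}\}$, and apply Theorem 4.1. □

### 5.3 Lower bounds

All examples have $\varpi=0$ and binary signals. An instance consists of $kC$ copies of one project, where $1\le k\le m$, and is filled up with projects whose rewards are zero. The guideline cannot see $k$. By Lemma 4.2, every allocation rule that follows its plans earns at most

$$C\big(hq+k\,\bar s(q)\big)\qquad\text{for each }q\ge0.\tag{10}$$

The lower bounds below therefore hold for every allocation rule.

**Proposition 5.2.** *Every guideline has loss factor at least $\sqrt{\ln m}/300$, already for $N=2$.*

*Proof.* Let $h=4m$ and $\delta=m^{-1/2}$. The two stages are equally likely and have rewards $-1/\delta$ and $1/\delta$. A test names the correct stage with probability $(1+\delta)/2$.

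The process $R_n=R(x_n)$ is a bounded martingale with $R_0=0$. With $y=\delta R_n$, Bayes' rule shows that its next increment has variance $(1-y^2)^2/(1-\delta^2y^2)\le1$. Hence $\beta^nR_n^2-\sum_{t<n}\beta^t$ is a supermartingale.

For any plan $\tau$, abandonment time $\sigma$ and $q>0$, it follows that

$$\mathbb E\big[\beta^\tau R_\tau\mathbf 1\{\tau<\sigma,\ R_\tau\ge1/q\}\big]\le q\,\mathbb E\big[\beta^\tau R_\tau^2\mathbf 1\{\tau<\sigma\}\big]\le q\,\mathbb E\sum_{t<\tau\wedge\sigma}\beta^t .$$

So rewards of size at least $1/q$ are cancelled by the cost of testing, and

$$s_\tau(q)\le\mathbb E\big[R_\tau\mathbf 1\{\tau<\infty,\ 0<R_\tau<1/q\}\big].$$

Integrating over $q$ and averaging over the plan gives $\int_0^\infty\bar s(q)\,dq\le1$.

Put $\ell=\ln m$. There is then a $q\in[(m\ell)^{-1/2},\ell^{-1/2}]$ with $\bar s(q)\le2/(\ell q)$. Choose $k=\lceil m\ell q^2\rceil\le m$. The bound (10) is at most $8Cmq$.

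For comparison, let each resource unit serve $k$ copies in turn. It tests each copy $n=\lfloor m/k\rfloor$ times and intervenes according to the majority. This takes at most $2m$ periods, and $\beta^{2m}\ge1/2$. By (6), each copy earns at least $c\sqrt n$ before discounting. Hence

$$\mathrm{OPT}\ge C\sqrt{km}/34\ge Cmq\sqrt\ell/34.\qquad\square$$

The remaining examples use *alarm tests*. The top stage has prior probability $1/2$ and a positive reward, and it never raises an alarm. Every other stage $i$ has a negative reward and raises an alarm with probability $\lambda_i$ per test, where $\lambda_i$ decreases in $i$. Assumption (A2) holds with "alarm" as the lower signal.

An intervention after an alarm is harmful. Let $t$ be the number of silent tests after which a plan intervenes. If $t=\infty$, its surplus is zero. Otherwise, since silence has probability at least $1/2$,

$$s_\tau(q)\le\Big[\beta^tG(t)-\frac q2\sum_{n\le t}\beta^n\Big]^+\le\big[G(t)-qt/2\big]^+,\qquad G(t)=R(x)+\sum_{i:\,r(i)<0}|\mu_i|\big(1-(1-\lambda_i)^t\big).\tag{11}$$

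The plan that intervenes only after $t$ silent tests earns $\beta^tG(t)$ when it is run alone.

**Proposition 5.3.** *Let $1\le\ell\le N-1$ be an integer with $(4\ell)^{\ell}\le m$. Every guideline has loss factor at least $\ell/80$.*

*Proof.* Let $D=4\ell$ and $h=4D^\ell$. Use $\ell$ harmful stages with $\lambda_i=D^{-i}$ and $\mu_i=-2^i$, and let $R(x)=0$. This is achieved by the rewards $\pm(2^{\ell+2}-4)$. For every $j\ge0$,

$$G(t)\le2^{j+1}+2t\,(2/D)^{j+1}.$$

Put $q_j=6(2/D)^{j+1}$ for $1\le j\le\ell$. By (11), a plan with $t\ge D^{j+1}$ has $s_\tau(q_j)=0$, and so does a plan with $t=0$. A plan with $D^i\le t<D^{i+1}$ has $s_\tau\le6\cdot2^i$ at every price.

Consequently $\sum_j2^{-j}\bar s(q_j)\le12$, and some $j$ satisfies $\bar s(q_j)\le12\cdot2^j/\ell$. With $k=D^{\ell-j}$, the bound (10) is at most $24Ck2^j/\ell$.

Testing each copy $D^j$ times and intervening after silence takes at most $h/2$ periods per resource unit. Thus

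$$\mathrm{OPT}\ge\tfrac12Ck\,G(D^j)\ge0.3\,Ck2^j.\qquad\square$$

**Proposition 5.4.** *Assume (A1)–(A3). A guideline that selects plans optimal at price zero has loss factor between $m/96$ and $2m+1$. Every deterministic guideline has loss factor at least $\sqrt m/10$. Both lower bounds hold for $N=2$.*

*Proof.* A plan optimal at price zero satisfies $s(0)\le s_\tau(q)+hq$. Theorem 4.1 with $(\alpha,\Lambda,\kappa)=(1,0,m)$ gives the upper bound.

For the lower bounds, take an alarm test with two stages. Let $h=m$, $\lambda_1=1/h$, $r(1)=-2$ and $r(2)=2(1+\delta)$, where $0<\delta<1$. With $z=\beta^t$ we have $G(t)=\delta+1-z$. Moreover $V\ge\max_tz(1-z)\ge1/5$.

- If the plan has $1-z\ge\delta$, then $s_\tau(4/h)=0$ by (11). For $k=m$, the bound (10) equals $4C$, while immediate interventions earn at least $C\delta m/2$. The loss is at least $\delta m/8$.
- If $1-z<\delta$, then $s_\tau(0)\le2\delta$. For $k=1$, the loss is at least $1/(10\delta)$.

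For a deterministic guideline take $\delta=m^{-1/2}$. For $\delta=1/12$ we have $2\delta<V$, so a plan optimal at price zero falls under the first case. □

We can now state the main result.

**Theorem 5.1.** *Assume (A1)–(A3). Uniformly in $m\ge16$, $N\ge2$ and $C\ge1$,*

$$\rho(m,N,C)\asymp\sqrt{\ln m}+\min\Big\{N,\ \frac{\ln m}{\ln\ln m}\Big\}.$$

*The lower bound remains valid for binary tests, for projects that never expire, and with any allocation rule in place of the index rule.*

*Proof.* The upper bound is Proposition 5.1. For the lower bound, combine Proposition 5.2 with Proposition 5.3 for $\ell=\min\{N-1,\lfloor\ln m/\ln(4\ln m)\rfloor\}$. □

## 6 Conclusion

For free diagnostic tests with a monotone likelihood ratio, unit resource consumption and no waiting costs, we have determined the order of the loss caused by fixing operational plans in isolation. It has two sources. The unknown congestion costs $\sqrt{\ln m}$, even in the simplest sequential test. Stages that can be ruled out on different time scales cost a further term of order $N$, up to $\ln m/\ln\ln m$. Once the guideline is chosen well, replacing the index rule by any other allocation rule improves the worst case by at most a constant factor.

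The constants in our upper bound are large, and we have not tried to optimize them. The bound $O(N+\sqrt{\ln m})$ does not cover waiting costs, test fees, unequal resource consumption or tests that change the stage. We leave these extensions open.
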